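# A Quasi-Polynomial-Time Approximation Scheme for Agnostically Learning Polyhedra: The Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intersections of $m$ halfspaces can be agnostically learned under the Gaussian distribution by polynomial regression. However, the exponent of the running time is polynomial in $1/\varepsilon$, so the method is of little use when the optimal error $\mathrm{OPT}$ is small. The known alternatives lose a factor that grows with $m$, or treat $m$ as a constant. This paper removes both restrictions. For every $\alpha>0$, we reach error $(1+\alpha)\mathrm{OPT}+\varepsilon$ in $\mathbb R^n$ in time $n^{\mathrm{poly}(\log(m/\varepsilon),\,1/\alpha)}$, with arbitrary labels. The result extends to any Boolean function of $\ell$ polyhedra, with an exponent that is also polynomial in $\ell$. The proof rests on a geometric theorem: at almost every point of a polyhedron, only polylogarithmically many directions are tightly constrained, at all scales simultaneously.

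## 1 Introduction

Learning an intersection of halfspaces is one of the basic problems of computational learning theory. In its agnostic version the labels are arbitrary, and the learner competes with the error $\mathrm{OPT}$ of the best polyhedron with $m$ facets. For Gaussian inputs the standard method is $L_1$ polynomial regression [1]. It attains error $\mathrm{OPT}+\varepsilon$ in time $n^{\log m\cdot\mathrm{poly}(1/\varepsilon)}$ [2]; see [3] for a recent proper learner. For statistical query (SQ) algorithms, the polynomial dependence of the exponent on $1/\varepsilon$ is unavoidable even when $m=1$ [4]. In particular, if a fraction $1/n$ of the labels is corrupted, regression is not guaranteed to reach error $O(1/n)$ in less than exponential time.

A multiplicative guarantee offers a way around this barrier. For one homogeneous halfspace, localization yields error $O(\mathrm{OPT})+\varepsilon$ in polynomial time [5]. Daniely [6] combined localization with regression to obtain $(1+\alpha)\mathrm{OPT}+\varepsilon$ on the sphere, and asked for extensions to intersections and other functions of halfspaces. The extensions obtained since then are effective only for few halfspaces. The algorithm of [7] has error $\mathrm{poly}(m)\mathrm{OPT}^{\Omega(1)}+\varepsilon$, and that of [8] has error $m\,\tilde O(\mathrm{OPT})+\varepsilon$. Both take time exponential in $m$. Recently, quasi-polynomial approximation schemes were obtained under log-concave distributions for functions of a fixed number of halfspaces [9].

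This leaves the following question: *can a polyhedron with polynomially many facets be learned in quasi-polynomial time, up to a constant factor and an inverse-polynomial additive error?* We prove that it can, and that the factor can be arbitrarily close to one. For SQ algorithms, polynomial time is impossible [10].

The main difficulty is that one corrupted region can lie beyond many facets. An analysis that treats the facets separately pays for this region many times. We instead follow a single random localization of each input point, under which the local noise rate is a martingale. A geometric theorem shows that the polyhedron looks low-dimensional at every stage of the localization, however its directions are chosen.

Several ideas are borrowed. The geometric theorem plays the role of a switching lemma [11], and Gaussian restrictions have been used in this way for polynomial threshold functions [12]. One step of its proof is a higher-codimension version of Nazarov's argument of pushing boundary mass outward [17]. The algorithm and its analysis also use Gaussian localization [13], dimension reduction through gradients [14], the entropy analysis of decision trees [15], and random features [16].

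Section 2 states the problem. Section 3 gives the results and the algorithm, and Section 4 proves them. Section 5 concludes, and the appendix contains the proofs of the lemmas.

*Notations:* $|\cdot|$ is the Euclidean norm; $\gamma$ is the standard Gaussian measure, and $G$ is a vector with that law; $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(\gamma)$ and $L^2(\gamma)$; $P_W$ is the orthogonal projection onto a subspace $W$; $\mathrm{He}_\nu$, $\nu\in\mathbb N^n$, are the orthonormal Hermite polynomials, and $|\nu|$ is the total degree; $H$ is the binary entropy; logarithms are natural; $C$ and $c$ denote positive absolute constants.

## 2 Problem Statement

### 2.1 Preliminaries

Besides textbook probability and VC bounds, we use three known results.

**Fact 1** (Nazarov's inequality [17, 18]). *For unit vectors $n_1,\dots,n_m$, reals $d_1,\dots,d_m$ and an interval $I$ of length $|I|$,*
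$$\Pr\Big[\max_j\,(n_j\cdot G-d_j)\in I\Big]\le |I|\big(\sqrt{2\log m}+2\big).$$

**Fact 2** (Maurey and Pisier [19]). *Every smooth Lipschitz function $\phi$ satisfies $\mathbb E|\phi(G)-\mathbb E\phi(G)|\le\sqrt{\pi/2}\;\mathbb E|\nabla\phi(G)|$.*

**Fact 3** ([20, 21]). *Marginals of log-concave functions are log-concave. If a nonnegative random variable has a log-concave density, its standard deviation is at most its mean.*

### 2.2 Agnostic Learning Setup

The learner receives independent copies of $(X,y)\in\mathbb R^n\times\{0,1\}$, where $n\ge2$ and $X\sim\gamma$. The function $p(x)=\Pr[y=1\mid X=x]$ is arbitrary. We write $\mathrm{err}(h)=\Pr[h(X)\ne y]$.

A polyhedron with $m$ constraints is a set $K=\{x: a_j\cdot x\le b_j,\ j=1,\dots,m\}$ with all $a_j\neq0$. Let $\mathcal C_{m,\ell}$ be the class of functions
$$f=\Phi(1_{K_1},\dots,1_{K_\ell}),$$
where $\Phi:\{0,1\}^\ell\to\{0,1\}$ is arbitrary and each $K_i$ has at most $m$ constraints. Let $\mathrm{OPT}=\inf_{f\in\mathcal C_{m,\ell}}\mathrm{err}(f)$. Running time counts operations on real numbers, including elementary functions and Gaussian draws.

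## 3 Main Results

### 3.1 Regular Points of a Polyhedron

We first need a measure of how many directions are tightly constrained at a point.

**Definition 1.** Let $V$ be a linear subspace and $\Lambda>0$. A point $x\in K$ is *$(V,\Lambda)$-regular* if
$$\mathrm{dist}(a_j,V)\le\Lambda\,(b_j-a_j\cdot x)\qquad\text{for all }j.$$

A regular point may be extremely close to many facets. The definition asks that the closer a facet is, the closer its normal be to $V$. It is therefore a condition on all scales at once.

**Theorem 1.** *Let $L$ be a sufficiently large integer, and let $K$ have $m\le e^L$ constraints. There is a family $\mathcal V_K$ of at most $e^{3L^2}$ subspaces, each of dimension at most $16L^2$, with the following property. Outside a set of Gaussian measure at most $e^{-L}$, every $x\in K$ is $(V,\Lambda)$-regular for some $V\in\mathcal V_K$, where $\Lambda=CL^{24}$.*

None of these bounds depends on $n$.

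### 3.2 The Approximation Scheme

**Theorem 2.** *Given $m,\ell\ge1$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1/2]$, a randomized algorithm outputs, with probability at least $0.99$, a classifier $h$ with*
$$\mathrm{err}(h)\le(1+\alpha)\,\mathrm{OPT}+\varepsilon .$$
*Its sample size, its running time and the time to evaluate $h$ are at most $n^{(\ell+1/\alpha+\log(m/\varepsilon))^C}$.*

**Corollary 1.** *For $m,1/\varepsilon\le\mathrm{poly}(n)$ and $1/\alpha\le\mathrm{polylog}(n)$, intersections of $m$ halfspaces are agnostically learnable under $\gamma$ to error $(1+\alpha)\mathrm{OPT}+\varepsilon$ in time $\exp(\mathrm{polylog}\,n)$.*

We now describe the algorithm. Let $L=\lceil C(\ell+1/\alpha+\log(m/\varepsilon))\rceil$ with $C$ large. Then $\ell\le L$, $\alpha\ge1/L$, $m\ell\le e^L$ and $16Le^{-L}\le\varepsilon$. With $\Lambda$ from Theorem 1, set
$$\sigma=L^{-5},\qquad \sigma_0=\frac{\sigma}{2L\Lambda},\qquad \sigma_1=\sigma\sigma_0,\qquad \rho=\sqrt{1-\sigma^2},\qquad\rho_i=\sqrt{1-\sigma_i^2},$$
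$$R=2L^5,\qquad r=16L^3\sigma^{-6}+1,\qquad \kappa=e^{-2L-4L^3R},\qquad B=\kappa^{-rR},\qquad \delta=e^{-2L}/B .$$
Let $D$ be the least positive integer such that $j\rho_1^{2j}\le\delta^2/2$ for all $j>D$. Finally, set
$$\beta=\frac{\delta^2}{4D(n+1)^D},\qquad \Gamma=(e/\sigma)^{rR}(R/\beta)^{2R},\qquad N=\lceil\Gamma/\beta\rceil .$$
The quantities $R,r,\log B,D$ are $L^{O(1)}$, and so $N=n^{L^{O(1)}}$.

A *frame* is a pair $(\mu,A)$ with $\mu\in\mathbb R^n$ and $A$ invertible. Its *weight* $w$ is the density of $\mathcal N(\mu,AA^T)$ with respect to $\gamma$, and we put $\bar w=\min(w,\Gamma)$. Its *smoothed label function* is
$$g(z)=\mathbb E\,p\big(\mu+A(\rho_1z+\sigma_1G)\big).$$

**Sampling a path.** Start from $(\mu_0,A_0)=(0,I)$. For $t=0,\dots,R-1$, do the following.

1. Draw $N$ fresh examples $(x_i,y_i)$ and estimate $g_t$ by
$$\hat g_t=\sum_{|\nu|\le D}\rho_1^{|\nu|}\hat c_\nu\mathrm{He}_\nu,\qquad \hat c_\nu=\frac1N\sum_{i=1}^N y_i\,\bar w_t(x_i)\,\mathrm{He}_\nu\big(A_t^{-1}(x_i-\mu_t)\big).$$
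2. Draw $r$ independent *probes* $z_1,\dots,z_r\sim\gamma$. Let $W_t=\mathrm{span}\{\nabla\hat g_t(z_1),\dots,\nabla\hat g_t(z_r)\}$.
3. Draw $o_t\sim\mathcal N(0,P_{W_t})$ and set
$$\mu_{t+1}=\mu_t+\rho A_to_t,\qquad A_{t+1}=A_t\big(\sigma P_{W_t}+P_{W_t^\perp}\big).\tag{1}$$

The path returns the function $\bar w_R$. Every $A_t$ has operator norm at most one.

**The learner.** Sample $N$ independent paths. Let $\mathcal L$ be the span of all products of a returned function and a monomial of degree at most $D$. On $Ce^{2L}N(n+1)^D$ fresh examples, minimize the average of $|F(x)-y|$ over $F\in\mathcal L$, to additive accuracy $e^{-L}$. Output $1\{F>u\}$ for the empirically best threshold $u$. Repeat the whole procedure $O(1/\varepsilon)$ times, and keep the best classifier on a validation sample.

### 3.3 Further Discussion

The guarantee of Theorem 2 implies error at most $\mathrm{OPT}+\alpha+\varepsilon$. Hence the lower bounds for additive error apply to it. For SQ algorithms, the exponent of $n$ must be $\Omega(1/\alpha^2)$ when $\varepsilon\le\alpha$ [4]. It must be $\tilde\Omega(\log m)$ when $\alpha$ and $\varepsilon$ are small constants [10]. In that model, polynomial dependence of the exponent on $1/\alpha$ and on $\log m$ is thus necessary.

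The case $m=1$ covers arbitrary functions of $\ell$ halfspaces, with an exponent polynomial in $\ell$.

The result has limitations. The classifier is improper, and the constant in the exponent is large. For fixed $m$ and $\alpha$, the running time remains quasi-polynomial in $1/\varepsilon$. The proof also uses the Gaussian marginal essentially, whereas [9] covers log-concave marginals.

## 4 Proof of the Main Results

### 4.1 Proof of Theorem 1

The following lemma says that a polyhedron of small measure still has half of its mass at regular points. It is proved in Appendix A.

**Lemma 1.** *Let $M$ be a sufficiently large integer. Let $Q$ be a polyhedron with at most $e^M$ constraints and $\gamma(Q)\ge e^{-M}$. There are a subspace $E$ of dimension at most $4M$ and a polyhedron $Q^\circ\subseteq Q$, obtained by decreasing the right-hand sides of the constraints, such that $\gamma(Q^\circ)\ge\gamma(Q)/2$ and every point of $Q^\circ$ is an $(E,CM^{12})$-regular point of $Q$.*

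*Step 1:* We decompose $K$ recursively. A *cell* is a set
$$\{x: l_j\le a_j\cdot x\le u_j\text{ for all }j\},\qquad l_j\ge-\infty,\quad u_j\le b_j .$$
It has at most $2m$ constraints. Since $u_j\le b_j$, a regular point of a cell is a regular point of $K$ with the same parameters.

The only cell of generation $0$ is $K$. A cell $Q$ with $\gamma(Q)<e^{-4L^2}$ is discarded. Otherwise we apply Lemma 1 with $M=4L^2$ and add $E$ to $\mathcal V_K$. We then split $Q\setminus Q^\circ$ according to the first constraint of $Q^\circ$ that fails. Up to null sets, this gives at most $2m$ disjoint cells of the next generation. We process generations $0,\dots,2L-1$.

*Step 2:* We count what is left. At most $(2m)^{2L}\le e^{3L^2}$ cells are processed, which bounds $|\mathcal V_K|$. The discarded cells have total measure at most $e^{-L^2}$. The total measure at least halves in each generation, so generation $2L$ has measure at most $2^{-2L}$. Almost every other point of $K$ lies in some $Q^\circ$ and is regular. Since $e^{-L^2}+2^{-2L}\le e^{-L}$, the theorem follows. ∎

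### 4.2 Proof of Theorem 2

Fix $f=\Phi(1_{K_1},\dots,1_{K_\ell})\in\mathcal C_{m,\ell}$ and apply Theorem 1 to each $K_i$. Let $\mathcal B$ be the union of the exceptional sets, so that $\gamma(\mathcal B)\le Le^{-L}$. Let $\mathcal V$ consist of all sums $V^1+\dots+V^\ell$ in which each $V^i$ belongs to $\mathcal V_{K_i}$ or is zero. Then $|\mathcal V|\le e^{4L^3}$, and each member has dimension at most $16L^3$.

We construct an accurate randomized predictor that knows $f$ and steers the probes. We then show that its average lies close to $\mathcal L$. The predictor is used only in the analysis.

*Step 1:* We couple a path with a test example. Let $U_0,\zeta_0\sim\gamma$ be independent, let $X=\rho_0U_0+\sigma_0\zeta_0$, and let $y$ be the label of $X$. In round $t$, once $W=W_t$ has been chosen, draw fresh $G_t,G_t'\sim\gamma$ and set
$$Y_t=\rho U_t+\sigma G'_t,\qquad U_{t+1}=P_{W^\perp}U_t+P_W(\sigma U_t-\rho G_t'),$$
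$$Z_t=\rho \zeta_t+\sigma G_t,\qquad \zeta_{t+1}=P_{W^\perp}\zeta_t+P_W(\sigma \zeta_t-\rho G_t).$$
Update the frame by (1) with $o_t=P_W(\rho_0Y_t+\sigma_0Z_t)$. We have $U_t=\rho P_WY_t+(\sigma P_W+P_{W^\perp})U_{t+1}$, and likewise for $\zeta_t$. By induction,
$$X=\mu_t+A_t(\rho_0U_t+\sigma_0\zeta_t)\qquad\text{for all }t.\tag{2}$$

We use three histories.

- $\mathcal P_t$ consists of the training examples, the probes and the vectors $o_i$ of rounds $i<t$.
- $\mathcal F_t$ consists of $\mathcal P_t$, $U_0$, and the vectors $G_i'$ and $P_{W_i}Z_i$ for $i<t$. It determines $U_t$.
- $\mathcal G_t$ consists of $\mathcal F_t$ and the training examples and probes of round $t$.

We will let the law of the probes depend on $\mathcal F_t$ and on the training examples of round $t$. The updates above are rotations of independent standard Gaussian vectors, so induction on $t$ gives two properties.

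**(P1)** The vector $\zeta_t$ is standard Gaussian and independent of $\mathcal F_t$, and also of $\mathcal G_t$ for $t<R$.

**(P2)** Suppose that the laws of the probes use $\mathcal F_t$ only through $\mathcal P_t$. Then $(U_t,\zeta_t)$ is standard Gaussian and independent of $\mathcal P_t$ together with the examples and probes of round $t$. Given these, $o_t\sim\mathcal N(0,P_{W_t})$.

In all cases $y$ is independent of the other variables given $X$. Let $\mathbb P$ denote the law with independent Gaussian probes. By (P2), under $\mathbb P$ the history $\mathcal P_R$ is distributed as one path of the algorithm. The following estimates are proved in Appendix B.

**Lemma 2.** *We have $\mathbb P[w_t(X)>\Gamma]\le\beta$ for $t\le R$, and $\mathbb E_{\mathbb P}\|\nabla\hat g_t-\nabla g_t\|_2^2\le\delta^2$ for $t<R$.*

*Step 2:* We show that $f$ is nearly low-dimensional given $\mathcal F_t$. By (2), the slack of a constraint of any $K_i$ can be written as
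$$b_j-a_j\cdot X=\sigma_0|A_t^Ta_j|\,(d_j-n_j\cdot\zeta_t),\qquad n_j=A_t^Ta_j/|A_t^Ta_j|,$$
where $d_j$ is determined by $\mathcal F_t$. Call the constraint *near* if $d_j\le L$. Call a value of $\zeta_t$ *typical* if $|n_j\cdot\zeta_t|\le L$ for all constraints of all the $K_i$. Atypical values have probability at most $2e^{L-L^2/2}\le e^{-3L}$.

Call $K_i$ *present* if some $V^i\in\mathcal V_{K_i}$ satisfies
$$\mathrm{dist}(n_j,A_t^TV^i)\le\sigma\qquad\text{for all near constraints $j$ of }K_i.\tag{3}$$
Suppose that some typical value of $\zeta_t$ gives a point $x\in K_i\setminus\mathcal B$. Then $x$ is $(V^i,\Lambda)$-regular for some $V^i\in\mathcal V_{K_i}$. Every near constraint of $K_i$ therefore satisfies
$$\mathrm{dist}(A_t^Ta_j,A_t^TV^i)\le\mathrm{dist}(a_j,V^i)\le\Lambda\cdot2L\sigma_0|A_t^Ta_j|=\sigma|A_t^Ta_j| ,$$
so $K_i$ is present.

For each present $K_i$ take the first $V^i$ satisfying (3), and let $V_t\in\mathcal V$ be the sum of these subspaces. Define $f_t(\zeta_t)$ from $f(X)$ by deleting all constraints that are not near, and replacing every $K_i$ that is not present by the empty set. The preceding paragraph shows that
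$$f_t(\zeta_t)=f(X)\qquad\text{whenever $\zeta_t$ is typical and }X\notin\mathcal B.\tag{4}$$

*Step 3:* We define the steered law $\mathbb Q$. In round $t$ put $\tilde V=A_t^TV_t$, and draw the probes one at a time. Let $W'$ be the span of the gradients obtained so far in this round, and let
$$\mathcal Z=\big\{z:\ |P_{\tilde V}P_{W'^\perp}\nabla\hat g_t(z)|>\sigma^3|\nabla\hat g_t(z)|\big\}.$$
If $\gamma(\mathcal Z)\ge\kappa$, draw the next probe from $\gamma$ conditioned on $\mathcal Z$. Otherwise record $W_t'=W'$ and $\mathcal Z_t=\mathcal Z$, and draw all remaining probes from $\gamma$.

Each conditioned probe increases $\mathrm{tr}(P_{\tilde V}P_{W'})$ by more than $\sigma^6$. This trace never exceeds $16L^3$, so the second case occurs before the $r$ probes run out. Thus $W'_t\subseteq W_t$ and $\gamma(\mathcal Z_t)<\kappa$. Each conditioned probe has density at most $1/\kappa$, and hence
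$$\Omega=d\mathbb Q/d\mathbb P\ \text{ is $\mathcal F_R$-measurable, and }\ \Omega\le B.\tag{5}$$

Let $\eta_t(z)=\mathbb Q[y=1\mid\mathcal G_t,Z_t=z]$. Given $Z_t=z$, the law of $\zeta_t$ is $\mathcal N(\rho z,\sigma^2I)$. By (2),
$$\eta_t(Z_t)=g_t(z_t^*),\qquad z_t^*=(\rho_0U_t+\sigma_0\rho Z_t)/\rho_1 .$$
Note that $\rho_1^2=\rho_0^2+\sigma_0^2\rho^2$. In particular, $\nabla\eta_t(Z_t)$ equals $\nabla g_t(z_t^*)$ times a factor in $(0,1]$. Define
$$\Delta_t=\mathbb E_{\mathbb Q}\Big[\big(|P_{\tilde V}P_{W_t'^\perp}\nabla\eta_t(Z_t)|-\sigma^3|\nabla\eta_t(Z_t)|\big)_+\ \Big|\ \mathcal G_t\Big].$$
We claim that
$$\mathbb E_{\mathbb Q}\Delta_t\le4e^{-2L}/\sigma.\tag{6}$$

If $z_t^*\notin\mathcal Z_t$, the integrand is at most $2|\nabla\hat g_t(z_t^*)-\nabla g_t(z_t^*)|$. Under $\mathbb P$, the point $z_t^*$ is standard Gaussian and independent of $(g_t,\hat g_t)$, by (P2). By (5) and Lemma 2, this case contributes at most $2B\delta=2e^{-2L}$.

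If $z_t^*\in\mathcal Z_t$, the integrand is at most $\sup|\nabla\eta_t|\le1/\sigma$, because $\eta_t$ is a Gaussian smoothing at scale $\sigma$ of a $[0,1]$-valued function. To bound the probability of this case, fix a sequence $v=(v_0,\dots,v_t)$ in $\mathcal V$. Let $\mathbb Q^v$ be the law in which round $i$ is steered by $v_i$ instead of $V_i$. Property (P2) applies to $\mathbb Q^v$, so $\mathbb Q^v[z_t^*\in\mathcal Z_t]\le\kappa$. Through round $t$, the laws $\mathbb Q$ and $\mathbb Q^v$ agree on the event $(V_0,\dots,V_t)=v$. Summing over $v$ gives
$$\mathbb Q[z_t^*\in\mathcal Z_t]\le|\mathcal V|^R\kappa\le e^{-2L}.$$
This proves (6).

*Step 4:* We build the predictor. Let
$$q_t=\min_{b\in\{0,1\}}\mathbb Q[y=b\mid\mathcal F_t],\qquad \lambda_t=\mathbb Q[y\ne f(X)\mid\mathcal F_t]+\mathbb Q[X\in\mathcal B\mid\mathcal F_t]+e^{-L}.$$
Call time $t$ *active* if $q_t>(1+\alpha)\lambda_t$. At an active time, the next round reveals a noticeable part of the remaining entropy of the label. This is proved in Appendix C.

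**Lemma 3.** *If $t<R$ is active, then $\mathbb E_{\mathbb Q}[H(q_{t+1})\mid\mathcal G_t]\le(1-L^{-4})H(q_t)+\Delta_t/\sigma$.*

Let $\mathcal A_t$ be the event that times $0,\dots,t-1$ are all active. By Lemma 3 and (6),
$$\mathbb E_{\mathbb Q}[H(q_{t+1})1_{\mathcal A_{t+1}}]\le(1-L^{-4})\,\mathbb E_{\mathbb Q}[H(q_t)1_{\mathcal A_t}]+4e^{-2L}/\sigma^2 .$$
Since $R=2L^5$, it follows that $\mathbb E_{\mathbb Q}[H(q_R)1_{\mathcal A_R}]\le(1+8L^{15})e^{-2L}\le e^{-L}$.

Let $T$ be the first inactive time, or $R$ if there is none before $R$. Let $\hat y$ be the more likely label given $\mathcal F_T$. The sequence $\lambda_t$ is a martingale, and $q\le H(q)$ on $[0,1/2]$. Therefore
$$\mathbb Q[\hat y\ne y]=\mathbb E_{\mathbb Q}q_T\le(1+\alpha)\mathbb E_{\mathbb Q}\lambda_T+e^{-L}\le(1+\alpha)\,\mathrm{err}(f)+3Le^{-L}.\tag{7}$$
Put $\bar y(x)=\mathbb Q[\hat y=1\mid X=x]$. Since $\hat y$ and $y$ are independent given $X$, the left side of (7) equals $\mathbb E|\bar y(X)-y|$.

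*Step 5:* We approximate $\bar y$ by a member of $\mathcal L$. Define
$$\omega(u)=\mathbb E_{\mathbb P}[\Omega\hat y\mid\mathcal P_R,\,U_R=u],\qquad \varphi(x)=\mathbb E_G\,\omega\big(\rho_0A_R^{-1}(x-\mu_R)+\sigma_0G\big).$$
Both functions depend on the path and take values in $[0,B]$. For bounded measurable $\psi$, equations (2) and (5) and properties (P1) and (P2) give
$$\mathbb E_{\mathbb Q}[\hat y\,\psi(X)]=\mathbb E_{\mathbb P}\big[\omega(U_R)\,\psi\big(\mu_R+A_R(\rho_0U_R+\sigma_0\zeta_R)\big)\big]=\mathbb E_{\rm path}\int\psi\,\varphi\,w_R\,d\gamma .$$
Hence $\bar y=\mathbb E_{\rm path}[w_R\varphi]$ almost everywhere.

In the variable $A_R^{-1}(x-\mu_R)$, the degree-$j$ Hermite component of $\varphi$ is $\rho_0^j$ times that of $\omega$. Let $\varphi_D$ be the truncation of $\varphi$ at degree $D$, which is a polynomial in $x$. Since $\rho_0^{D+1}\le\rho_1^{D+1}\le\delta$,
$$\int(\varphi-\varphi_D)^2w_R\,d\gamma\le(B\delta)^2,\qquad \int\varphi_D^2\,w_R\,d\gamma\le B^2 .$$
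With Lemma 2, these bounds give
$$\|\bar y-\mathbb E_{\rm path}[\bar w_R\varphi_D]\|_1\le B\delta+B\beta,\qquad \|\bar w_R\varphi_D\|_2^2\le\Gamma B^2 .$$
Let $F^*\in\mathcal L$ be the average of $\bar w_R\varphi_D$ over the learner's $N$ independent paths. Then
$$\mathbb E\|F^*-\bar y\|_1\le B\delta+B\beta+B\sqrt{\Gamma/N}\le3e^{-2L}.\tag{8}$$

*Step 6:* We finish with the regression argument of [1]. If $u$ is uniform in $(0,1)$, then $1\{F(x)>u\}\ne y$ with probability at most $|F(x)-y|$. So the empirical error of the output is at most the empirical $L_1$ loss of $F^*$, plus $e^{-L}$. Thresholded members of $\mathcal L$ have VC dimension at most $N(n+1)^D+1$, so the expected generalization gap is at most $e^{-L}$.

By (7) and (8), one run has expected error at most $(1+\alpha)\mathrm{err}(f)+4Le^{-L}$. The learner does not depend on $f$. Its expected error is therefore at most $(1+\alpha)\mathrm{OPT}+\varepsilon/4$.

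Since $\mathrm{OPT}\le1/2$, Markov's inequality shows that one run has error at most $(1+\alpha)\mathrm{OPT}+\varepsilon/2$ with probability at least $\varepsilon/8$. Repetition, followed by validation to accuracy $\varepsilon/4$, gives the stated guarantee. The regression takes time polynomial in its size and in $e^L$, for instance by orthonormalizing the design matrix and running the subgradient method. The total cost is $n^{L^{O(1)}}$. ∎

## 5 Conclusion

Under the Gaussian distribution, polyhedra with polynomially many facets can be agnostically learned in quasi-polynomial time, to within any constant factor above one and any inverse-polynomial additive error. The reason is that a polylogarithmic amount of isotropic zoom makes a polyhedron look low-dimensional, and it stays so under further Gaussian localization. It remains open whether the same guarantee can be obtained by a proper learner, or under general log-concave marginals.

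## Appendix

### A. Proof of Lemma 1

We first show that many independent near-ties in a maximum of affine functions are exponentially unlikely.

**Lemma 4.** *Let $F_j(x)=v_j\cdot x+e_j$ be finitely many affine functions with $|v_j|\le2$, and let $F=\max_jF_j$. Let $k\ge1$ be an integer, $s\ge2$ and $\theta,\chi>0$. Call $(j_0,\dots,j_k)$ a chain if*
$$\mathrm{dist}\big(v_{j_i},\mathrm{span}\{v_{j_0},\dots,v_{j_{i-1}}\}\big)\ge\theta\qquad\text{for }1\le i\le k.$$
*Let $\mathcal T$ be the set of $x$ such that $\max_j|v_j\cdot x|\le s$ and some chain has $F_{j_i}(x)\ge F(x)-\chi$ for all $i$. Then*
$$\gamma(\mathcal T)\le e^2\big(72k^3s\chi/\theta^2\big)^k .$$

*Proof.* Assume that a chain exists, since otherwise $\mathcal T$ is empty. Put $h=2(k+1)\chi$ and $\psi(u)=\sqrt{h^2+u^2}-h$. This function is convex, with $0\le\psi(u)\le|u|$ and $|\psi'|\le1$. On $[-h,h]$ it has $\psi''\ge1/(3h)$. For a chain $J$ define the smooth convex function
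$$\phi_J=\sum_{i=0}^kF_{j_i}+\frac1{2k}\sum_{i=1}^k\psi(F_{j_i}-F_{j_0}),$$
and let $\phi=\max_J\phi_J$. With $d_J=\sum_{i=0}^k(F-F_{j_i})$, we have $|F_{j_i}-F_{j_0}|\le d_J$. Hence
$$(k+1)F-d_J\le\phi_J\le(k+1)F-d_J/2 .$$

For $x\in\mathcal T$, let $J(x)$ be the first chain attaining $\phi(x)$. Some chain has $d_J(x)\le(k+1)\chi$, so $J=J(x)$ has $d_J(x)\le h$. Therefore
$$\nabla^2\phi_J(x)\succeq\frac1{6kh}\sum_{i=1}^k(v_{j_i}-v_{j_0})(v_{j_i}-v_{j_0})^T .$$
By the definition of a chain, these $k$ differences have Gram determinant at least $\theta^{2k}$.

Let $\lambda=1/((k+2)s)$, and define $\Psi(x)=x+\lambda\nabla\phi_{J(x)}(x)$ on $\mathcal T$. This map is injective, because $\nabla\phi_{J(x)}(x)$ is a subgradient of the convex function $\phi$. On each set where $J(x)$ is constant, $\Psi$ is the restriction of a smooth injective map. Its Jacobian there is at least $(\lambda\theta^2/(6kh))^k$.

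The vector $\nabla\phi_J$ is a combination of the $v_j$ whose coefficients have absolute sum at most $k+2$. So $|\Psi(x)-x|\le1$ and $|x\cdot(\Psi(x)-x)|\le1$ on $\mathcal T$. The Gaussian density at $\Psi(x)$ is thus at least $e^{-2}$ times that at $x$. A change of variables gives
$$1\ge\gamma(\Psi(\mathcal T))\ge e^{-2}\Big(\frac{\theta^2}{12k(k+1)(k+2)s\chi}\Big)^k\gamma(\mathcal T),$$
and $12k(k+1)(k+2)\le72k^3$. ∎

We now prove Lemma 1. Write $Q=\{x:a_j\cdot x\le b_j\text{ for all }j\}$.

*Step 1:* We choose $E$. Let $\bar x$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $Q$, and let $\xi_i$ be the eigenvalues of $\Sigma$. The conditioned measure has relative entropy $\log(1/\gamma(Q))$ with respect to $\gamma$. Gaussians maximize entropy for a given covariance, so
$$M\ge\tfrac12|\bar x|^2+\tfrac12\sum_i(\xi_i-1-\log\xi_i).$$
Let $E$ be spanned by the eigenvectors with $\xi_i<1/4$. Then $\dim E\le4M$ and $|\bar x|^2\le2M$.

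Fact 3, applied to the slack $b_j-a_j\cdot x$, gives
$$b_j-a_j\cdot\bar x\ge(a_j^T\Sigma a_j)^{1/2}\ge\mathrm{dist}(a_j,E)/2.\tag{9}$$
Put $u_j=a_j/(b_j-a_j\cdot\bar x)$, $F_j(x)=u_j\cdot(x-\bar x)$ and $F=\max_jF_j$. Then $Q=\{F\le1\}$, and $v_j=P_{E^\perp}u_j$ has norm at most $2$.

*Step 2:* We assign a subspace to most points of $Q$. Take
$$k=2M,\qquad s=M,\qquad\theta=1/(2M^2),\qquad\chi=\theta^2/(144k^3s).$$
Condition on $P_Ex$ and apply Lemma 4 in $E^\perp$. The resulting exceptional set has measure at most $e^22^{-2M}\le e^{-M}/8$. The set where $\max_j|v_j\cdot x|>s$ has measure at most $2e^{M-M^2/8}\le e^{-M}/8$.

For any other $x$, greedily extend a chain among the indices with $F_j(x)\ge F(x)-\chi$. The process stops after at most $k$ vectors. Let $V(x)$ be the sum of $E$ and their span. Then
$$\mathrm{dist}(u_j,V(x))\le\theta\qquad\text{whenever }F_j(x)\ge F(x)-\chi.\tag{10}$$

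There are at most $e^{2M^2}$ possible subspaces $V(x)$, each of dimension at most $6M$. By a union bound and $|\bar x|^2\le2M$, outside a further set of measure $e^{-M}/8$ we have
$$|P_{V^\perp}u_j\cdot(x-\bar x)|\le M^2|P_{V^\perp}u_j|\qquad\text{for all $j$ and all possible }V.\tag{11}$$
At least half of the measure of $Q$ remains. Hence there are a single subspace $V$ and a set $Q'\subseteq Q$, with $\gamma(Q')\ge e^{-2M^2}\gamma(Q)/2$, on which $V(x)=V$ and (10) and (11) hold.

*Step 3:* We contract $Q'$ along $V$. Let $\tau_0=\chi/(4M^2)$ and $x'=x-\tau_0P_V(x-\bar x)$. For $x\in Q'$,
$$F_j(x')=(1-\tau_0)F_j(x)+\tau_0\,P_{V^\perp}u_j\cdot(x-\bar x).$$
If $F_j(x)\ge F(x)-\chi$, this is at most $1-\tau_0+\tau_0\theta M^2=1-\tau_0/2$. Otherwise it is at most $(1-\tau_0)(1-\chi)+2\tau_0M^2\le1-\tau_0$.

The affine map $x\mapsto x'$ has Jacobian at least $(1-\tau_0)^{6M}\ge1/2$. By convexity, $|x'|^2\le|x|^2+\tau_0|\bar x|^2$, so the map lowers the Gaussian density by at most a factor of two. Consequently,
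$$\gamma\{F\le1-\tau_0/2\}\ge\gamma(Q')/4\ge e^{-3M^2}\gamma(Q).$$

*Step 4:* We interpolate. By Fact 3, the function $u\mapsto\gamma\{F\le u\}$ is log-concave. Let $\tau=\tau_0/(12M^2)$, so that $\tau\ge cM^{-12}$, and let $Q^\circ=\{F\le1-\tau\}$. Then
$$\gamma(Q^\circ)\ge e^{-6M^2\tau/\tau_0}\gamma(Q)=e^{-1/2}\gamma(Q)\ge\gamma(Q)/2 .$$
For $x\in Q^\circ$, inequality (9) gives
$$b_j-a_j\cdot x\ge\tau(b_j-a_j\cdot\bar x)\ge(\tau/2)\,\mathrm{dist}(a_j,E).$$
So $x$ is $(E,2/\tau)$-regular. ∎

### B. Proof of Lemma 2

Let $\xi_t=\rho_0U_t+\sigma_0\zeta_t$, so that $\xi_0=X$. The vectors $\xi_t$ and $\xi_{t+1}$ have the same projection onto $W_t^\perp$. Also, $\det A_t\ge\sigma^{rR}$. By (2),
$$\log w_t(X)=-\log\det A_t+\tfrac12\big(|\xi_0|^2-|\xi_t|^2\big)\le rR\log(1/\sigma)+\tfrac12\sum_{i<t}|P_{W_i}\xi_i|^2 .$$
By (P2), each $|P_{W_i}\xi_i|^2$ is conditionally chi-squared with at most $r$ degrees of freedom. It therefore exceeds $2r+4\log(R/\beta)$ with probability at most $\beta/R$. A union bound proves the first claim.

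Let $c_\nu$ be the Hermite coefficients of $\xi\mapsto p(\mu_t+A_t\xi)$. Then $\sum c_\nu^2\le1$ and $g_t=\sum\rho_1^{|\nu|}c_\nu\mathrm{He}_\nu$. Given the frame, the Cauchy–Schwarz inequality bounds the squared bias of $\hat c_\nu$ by $\int_{\{w_t>\Gamma\}}w_t\,d\gamma$. This integral has mean at most $\beta$, by (P2) and the first claim. Since $\bar w_t^2\le\Gamma w_t$, the variance of $\hat c_\nu$ is at most $\Gamma/N\le\beta$. Thus
$$\mathbb E_{\mathbb P}\|\nabla\hat g_t-\nabla g_t\|_2^2\le\sum_{|\nu|\le D}|\nu|\,\mathbb E(\hat c_\nu-c_\nu)^2+\max_{j>D}j\rho_1^{2j}\le2\beta D(n+1)^D+\delta^2/2=\delta^2 .\qquad∎$$

### C. Proof of Lemma 3

We work under $\mathbb Q$, condition on $\mathcal G_t$, and drop the index $t$ from $q,\zeta,Z,W'$ and $\Delta$. Let $b$ be the less likely label. It has probability $q$, and $q>e^{-L}$ because time $t$ is active. In particular, $H(q)\le q(1+\log(1/q))\le2Lq$.

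Let $\eta(z)=\Pr[y=b\mid Z=z]$, which is $\eta_t$ or $1-\eta_t$. By (P1), both $\zeta$ and $Z$ are standard Gaussian.

*Step 1:* We show that the event $\mathcal E=\{f_t(\zeta)=b\}$ is correlated with the label. By (4) and activity,
$$q+\Pr[\mathcal E]-2q\Pr[\mathcal E\mid y=b]=\Pr[y\ne f_t(\zeta)]\le\lambda_t<q/(1+\alpha).$$
Since $q\le1/2$ and $\alpha\le1$, this gives
$$\Pr[\mathcal E\mid y=b]\ge\Pr[\mathcal E]+\alpha/4.\tag{12}$$

*Step 2:* We replace $\mathcal E$ by a low-dimensional test on $Z$. Let $V'\subseteq W'^\perp$ be spanned by the left singular vectors of $P_{W'^\perp}P_{\tilde V}$ whose singular values are at least $\sigma$. Then
$$|P_{V'}v|\le\sigma^{-1}|P_{\tilde V}P_{W'^\perp}v|\qquad\text{for all }v.\tag{13}$$
Moreover, every unit vector of $\tilde V$ is within $\sigma$ of $W'\oplus V'$. Let $\Pi$ be the projection onto $W'\oplus V'$, and let $J$ be the set of constraints that occur in $f_t$. By (3), $|n_j-\Pi n_j|\le2\sigma$ for $j\in J$.

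For $j\in J$, the variable $n_j\cdot\Pi Z-n_j\cdot\zeta$ is therefore a centered Gaussian with standard deviation at most $4\sigma$. Let $\mathcal R$ be the event that all these variables are at most $s=4\sigma L$ in absolute value. Its complement has probability at most $e^{-3L}$, and at most $e^{-2L}$ given $y=b$.

The definition of $f_t$ expresses it as a function $\Theta$ of the vector $(n_j\cdot\zeta)_{j\in J}$, where $\Theta$ is defined on all of $\mathbb R^J$. Let $\mathcal S$ be the set of $z$ such that $\Theta$ takes the value $b$ somewhere within sup-distance $s$ of $(n_j\cdot\Pi z)_{j\in J}$. On $\mathcal R$, two implications hold.

- If $\mathcal E$ occurs, then $Z\in\mathcal S$.
- If $Z\in\mathcal S$ but $\mathcal E$ does not occur, then some present $K_i$ has $\max_j(n_j\cdot\zeta-d_j)\in[-2s,2s]$, the maximum being over its near constraints.

By Fact 1, the conclusion of the second implication has probability at most $\ell\cdot4s\cdot L\le16/L^2$. Together with (12), this gives
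$$\int_{\mathcal S}(\eta-q)\,d\gamma=q\big(\Pr[Z\in\mathcal S\mid y=b]-\Pr[Z\in\mathcal S]\big)\ge q\big(\alpha/4-16/L^2-2e^{-2L}\big).\tag{14}$$

*Step 3:* We remove the directions $V'$. We have $\eta(z)=\mathbb E\,\phi(\rho z+\sigma G)$ for some $[0,1]$-valued $\phi$, so
$$\nabla\eta(z)=(\rho/\sigma)\,\mathbb E[\phi(\rho z+\sigma G)\,G].$$
For a unit vector $v$ and $u>0$, Jensen's inequality gives $\exp(u\,\mathbb E[\phi\;v\cdot G]/\eta)\le e^{u^2/2}/\eta$. Optimizing over $u$ yields $|\nabla\eta|\le\sigma^{-1}\eta\sqrt{2\log(1/\eta)}$. The same bound holds with $1-\eta$ in place of $\eta$, and hence $|\nabla\eta|\le2H(\eta)/\sigma$. By concavity of $H$,
$$\mathbb E|\nabla\eta(Z)|\le2H(q)/\sigma\le4Lq/\sigma .$$

Let $\bar\eta$ be the Gaussian average of $\eta$ over the coordinates in $V'$. Apply Fact 2 on each translate of $V'$, and then use (13) and the definition of $\Delta$. This gives
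$$\|\eta-\bar\eta\|_1\le2\,\mathbb E|P_{V'}\nabla\eta(Z)|\le\frac2\sigma\Big(\sigma^3\cdot\frac{4Lq}\sigma+\Delta\Big)=\frac{8q}{L^4}+\frac{2\Delta}\sigma.\tag{15}$$

Let $\eta'(z)=\Pr[y=b\mid P_{W'}Z=P_{W'}z]$. The set $\mathcal S$ depends only on $\Pi z$, so $\bar\eta$ and $\eta'$ have the same integral over $\mathcal S$. Since $\alpha\ge1/L$ and $L$ is large, (14) and (15) give
$$\|\eta'-q\|_1\ge q\alpha/8-2\Delta/\sigma.\tag{16}$$

*Step 4:* We convert (16) into a loss of entropy. Given $y=b$, the vector $P_{W'}Z$ has density $\eta'/q$ with respect to its unconditional law. By Pinsker's inequality, the mutual information between $y$ and $P_{W'}Z$ is at least
$$\frac q2\Big(\frac{\|\eta'-q\|_1}{q}\Big)^2\ge\frac{q\alpha^2}{128}-\frac\Delta\sigma\ge\frac{H(q)}{L^4}-\frac\Delta\sigma .$$
The first inequality uses (16) and $x^2\ge2ax-a^2$ with $a=\alpha/8$. The second uses $H(q)\le2Lq$, $\alpha\ge1/L$ and $L\ge256$.

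Since $W'\subseteq W_t$, the history $\mathcal F_{t+1}$ determines both $\mathcal G_t$ and $P_{W'}Z$. The expected conditional entropy of $y$ therefore drops by at least this mutual information. ∎

## References

[1] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, "Agnostically learning halfspaces," *SIAM J. Comput.*, 2008.

[2] A. Klivans, R. O'Donnell, and R. Servedio, "Learning geometric concepts via Gaussian surface area," in *Proc. FOCS*, 2008.

[3] S. Tikhonov and A. Vasilyan, "Proper agnostic learning of functions of halfspaces under Gaussian marginals," arXiv:2605.27594, 2026.

[4] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis, "The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model," in *Proc. COLT*, 2021.

[5] P. Awasthi, M.-F. Balcan, and P. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, 2017.

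[6] A. Daniely, "A PTAS for agnostically learning halfspaces," in *Proc. COLT*, 2015.

[7] I. Diakonikolas, D. Kane, and A. Stewart, "Learning geometric concepts with nasty noise," in *Proc. STOC*, 2018.

[8] I. Diakonikolas, G. Iakovidis, D. Kane, and N. Zarifis, "Robust learning of multi-index models via iterative subspace approximation," arXiv preprint, 2025.

[9] I. Diakonikolas, D. Kane, and M. Ma, "Robust learning of multi-index models under logconcave distributions via weak partial learners," arXiv:2610.41961, 2026.

[10] D. Hsu, C. Sanford, R. Servedio, and E.-V. Vlatakis-Gkaragkounis, "Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals," in *Proc. COLT*, 2022.

[11] J. Håstad, "Almost optimal lower bounds for small depth circuits," in *Proc. STOC*, 1986.

[12] Z. Kelley and R. Meka, "Random restrictions and PRGs for PTFs in Gaussian space," in *Proc. CCC*, 2022.

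[13] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[14] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Agnostic proper learning of halfspaces under Gaussian marginals," in *Proc. COLT*, 2021.

[15] M. Kearns and Y. Mansour, "On the boosting ability of top-down decision tree learning algorithms," *J. Comput. Syst. Sci.*, 1999.

[16] A. Rahimi and B. Recht, "Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning," in *Proc. NIPS*, 2008.

[17] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Springer, 2003.

[18] V. Chernozhukov, D. Chetverikov, and K. Kato, "Detailed proof of Nazarov's inequality," arXiv:1711.10696, 2017.

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Springer, 1986.

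[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[21] R. Barlow and F. Proschan, *Mathematical Theory of Reliability*. Wiley, 1965.
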